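# HOW MANY ROTATIONS DOES A FEATURE INTERACTION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rotative Factorization Machines (**RFM**) replace products of feature embeddings by rotations in the complex plane. Their main theoretical guarantee approximates a relation-aware interaction of order $k$ with error $O(k\sqrt{\ln d/d})$, where $d$ is the embedding dimension. It holds only with high probability over small random angles, and it becomes vacuous at high orders. We replace it by a deterministic theorem that covers all embeddings in $[-1,1]^d$ and determines how many rotations each output coordinate needs to reach error $\varepsilon$. The answer is $\Theta(\log k)$ for constant error and $\Theta(\varepsilon^{-2})$ for $\varepsilon=k^{-\gamma}$ with $0<\gamma\le 1/4$. It is $\Theta(\sqrt{k\log(1/\varepsilon)})$ for $2^{-k}\le\varepsilon\le k^{-\gamma}$ with $\gamma>1/4$. Between these regimes, our bounds differ by a factor $O(\sqrt{\log k})$. The upper bounds use one attention head. The lower bounds allow arbitrary learned embeddings, any number of heads and unbounded weights. We also prove that zero error on $m$ fields takes exactly $2^{m-2}$ rotations in the worst case.

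## 1 INTRODUCTION

Products of feature embeddings are basic components of models for recommendation and click-through rate prediction. Factorization machines (Rendle, 2010) use products of two embeddings, and later models learn which embeddings to multiply (Cheng et al., 2020; Tian et al., 2023). RFM (Tian et al., 2024) stores each feature as a vector of angles and uses attention to decide which angles to add. The resulting rotations have modulus one at every order.

An ordinary product does not have constant modulus, so it is not clear how well rotations can reproduce it. Theorem 3.1 of Tian et al. (2024) addresses this question. For $m$ fields and an interaction of order $k$, it gives error $O(k\sqrt{\ln d/d})$ with probability $1-O(m/d)$.

That result has two limitations. First, its proof draws the angles $\boldsymbol\theta_l$ uniformly from the unit ball and compares the model with a product of the vectors $\cos\boldsymbol\theta_l$. Every factor is then close to one, so the proof says nothing about factors that are small, zero or negative. Second, it gives neither a way to reach a prescribed accuracy for given embeddings nor a lower bound on the cost of doing so.

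This paper removes both limitations. We measure the cost by the *width*, which is the number of rotations per output coordinate. Every relation-aware interaction of order $k$ can be approximated to constant error, on all inputs, at width $O(\log k)$. A second construction, based on Blaschke products, reaches error $\varepsilon\ge 2^{-k}$ at width $O(\sqrt{k\log(1/\varepsilon)})$. We prove matching lower bounds, which show a change of regime at $\varepsilon=k^{-1/4}$. Their main ingredient is an extrapolation inequality for exponential sums on the Boolean cube. In the original setting and at the original width, we also reduce the error to $O((k\ln d/d)^2)$.

## 2 PRELIMINARY

An input is $x=(x_1,\dots,x_m)$, where $m\ge2$ and $x_l$ belongs to a finite vocabulary $X_l$. Each feature has a target embedding $\boldsymbol e_l=\boldsymbol e_l(x_l)\in[-1,1]^d$. This range includes the unit ball and all vectors $\cos\boldsymbol\theta$. Fix a query field $j$ and a dependency function $f:\mathbb R^d\times\mathbb R^d\to\{0,1\}$. The *relation-aware pattern* is

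$$\boldsymbol\Delta_R(x)=\boldsymbol e_1^{\alpha_{j,1}}\odot\cdots\odot\boldsymbol e_m^{\alpha_{j,m}},\qquad \alpha_{j,l}=f(\boldsymbol e_j,\boldsymbol e_l),\tag{1}$$

with $0^0=1$. It has *order at most $k$* if $\sum_l\alpha_{j,l}\le k$ on every input.

We study the model used in the original proof: one self-attentive rotation layer and a linear readout at the query field, without normalization or the amplification network. The model's own embeddings are learned and its projections are field-specific. Hence queries, keys and values can be arbitrary tables, obtained by concatenating them into one embedding. A *rotation* is one coordinate of the attention output,

$$\tilde\theta_r(x)=\sum_{l=1}^m \mathrm{Sigmoid}\Big(\boldsymbol w^\top\cos\big(\boldsymbol\theta^Q_j(x_j)-\boldsymbol\theta^K_l(x_l)\big)\Big)\,\theta^V_{r,l}(x_l).\tag{2}$$

Rotations in the same head share their queries and keys. An RFM has *width $W$* if each of its $d$ output coordinates has the form

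$$\sum_{r=1}^W u_r\big(\cos\tilde\theta_r(x)+\sin\tilde\theta_r(x)\big),\qquad u_r\in\mathbb R,\tag{3}$$

with its own $W$ rotations. The original construction has width one. The *error* is $\max_x\|\boldsymbol\Delta_{RFM}(x)-\boldsymbol\Delta_R(x)\|_\infty$.

Let $\mathcal W(k,\varepsilon)$ be the least width at which every pattern of order at most $k$ can be approximated with error at most $\varepsilon$. The patterns range over all $m$, $d$, vocabularies, embeddings and dependency functions. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and

$$L=\ln\frac1\varepsilon,\qquad \kappa=1+\frac{\ln k}{L},\qquad \Lambda=\ln\Big(2+\frac1{k\varepsilon^4}\Big).$$

## 3 METHODOLOGY

We describe the constructions (Section 3.1) and the lower-bound method (Section 3.2), and then state the results (Section 3.3). All proofs are in Appendix A.

### 3.1 BUILDING PRODUCTS FROM ROTATIONS

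Let $\mathbb T$ be the unit circle. A *$(k,\varepsilon)$-scheme* of size $W$ consists of numbers $c_r\in\mathbb C$ and maps $z_r:[-1,1]\to\mathbb T$ with $z_r(1)=1$, such that

$$\Big|\prod_{l=1}^k y_l-\sum_{r=1}^W c_r\prod_{l=1}^k z_r(y_l)\Big|\le\varepsilon\qquad\text{for all }y\in[-1,1]^k.\tag{4}$$

One attention head turns a scheme into an RFM for any pattern of order at most $k$. It suffices to construct a scheme on $[0,1]$, since we can then set $z_r(-y)=-z_r(y)$ for $y>0$.

**Logarithmic Angles.** After truncating very small factors, the product becomes $e^{-t}$, where $t$ is a sum of logarithms. We approximate $e^{-t}$ on a long interval by a short trigonometric sum. Its frequencies come from sets with small power sums.

**Blaschke Angles.** Put $a=(1-y)/(1+y)$. The function $(v-a)/(v+a)$ equals $y$ at $v=1$ and has modulus one at nonzero imaginary $v$. A product of such functions therefore equals the target at $v=1$ and is a rotation on the imaginary axis. We recover its value at $1$ from a few imaginary points.

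### 3.2 LOWER BOUNDS WITHOUT WEIGHT RESTRICTIONS

Restrict each factor to $\{0,1\}$, and let $S$ be the set of zero factors. The model becomes an exponential sum $\sum_r c_r\prod_{l\in S}z_{r,l}$ that is near one at $S=\emptyset$ and near zero elsewhere. A chain of sets then gives a low-rank matrix with large diagonal entries and small entries above the diagonal.

The entries below the diagonal involve the inverse rotations $\bar z_{r,l}$. They correspond to no input, and the coefficients $c_r$ may be arbitrarily large. We show that, after discarding at most half of the fields, these entries are still at most $e^{O(W)}$. A determinant estimate then bounds the width from below.

### 3.3 DISCUSSION

Our main result is the following.

**Theorem 3.1.** *For all $k\ge2$ and $2^{-k}\le\varepsilon\le1/3$,*

$$c\,\min\Big\{\frac{\kappa}{\varepsilon^2},\ \sqrt{k\Lambda}\Big\}\ \le\ \mathcal W(k,\varepsilon)\ \le\ C\,\min\Big\{\frac{\kappa\min\{\kappa,L\}}{\varepsilon^2},\ \sqrt{kL}\Big\}.\tag{5}$$

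*The upper bound is attained with a single attention head. The two sides differ by a factor $O(\sqrt{\log k})$ throughout this range, and they match in the following cases.*

1. *For fixed $\varepsilon$, we have $\mathcal W(k,\varepsilon)=\Theta_\varepsilon(\log k)$.*
2. *For fixed $0<\gamma\le1/4$ and $k^{-1/4}\le\varepsilon\le k^{-\gamma}$, we have $\mathcal W(k,\varepsilon)=\Theta_\gamma(\varepsilon^{-2})$.*
3. *For fixed $\gamma>1/4$ and $2^{-k}\le\varepsilon\le k^{-\gamma}$, we have $\mathcal W(k,\varepsilon)=\Theta_\gamma\big(\sqrt{k\log(1/\varepsilon)}\big)$.*

*See proof in Appendices A.1–A.4.*

The lower bound also holds when the readout uses rotations from all query fields (Appendix A.4). By case 3, error $2^{-k}$ takes only linear width. Zero error is exponentially more expensive.

**Theorem 3.2.** *Every pattern on $m$ fields is represented exactly by a multi-head RFM of width $2^{m-2}$. Some pattern on $m$ fields has no exact representation of smaller width. See proof in Appendix A.5.*

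Finally, the original estimate can be improved without adding any rotations.

**Proposition 3.3.** *If $\boldsymbol e_l=\cos\boldsymbol\theta_l$ with $\|\boldsymbol\theta_l\|_\infty\le1$ for all features, then every pattern of order at most $k$ has a width-one approximation whose error on each input is at most $2k^2\max_l\|\boldsymbol\theta_l\|_\infty^4$. See proof in Appendix A.6.*

The original proof works on the event $\max_l\|\boldsymbol\theta_l\|_\infty^2\le4\ln d/(d-1)$. On that event, Proposition 3.3 gives the second row of Table 1.

Table 1: Guarantees for patterns of order $k$ on $m$ fields.

| Result | Embeddings | Error | Width |
|---|---|---|---|
| Tian et al. (2024) | cosines of small random angles | $O(k\sqrt{\ln d/d})$ | $1$ |
| Proposition 3.3 | the same | $O((k\ln d/d)^2)$ | $1$ |
| Theorem 3.1 | all of $[-1,1]^d$ | fixed $\varepsilon\le1/3$ | $\Theta(\log k)$ |
| Theorem 3.1 | all of $[-1,1]^d$ | $k^{-\gamma}$, $0<\gamma\le1/4$ | $\Theta(k^{2\gamma})$ |
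| Theorem 3.1 | all of $[-1,1]^d$ | $k^{-\gamma}$, $\gamma>1/4$ | $\Theta(\sqrt{k\log k})$ |
| Theorem 3.1 | all of $[-1,1]^d$ | $2^{-k}$ | $\Theta(k)$ |
| Theorem 3.2 | all of $[-1,1]^d$ | $0$ | $2^{m-2}$ |

## 4 RELATED WORK

**Feature Interaction Learning.** Logarithmic encodings of products appear in AFN (Cheng et al., 2020), and EulerNet (Tian et al., 2023) works with them in the complex plane. Ustaomeroglu & Qu (2025) analyze the interactions that self-attention represents, and Mazzetto et al. (2026) study low-rank models of higher-order interactions. The idea of storing the dependency table in auxiliary coordinates and saturating the sigmoid is due to Tian et al. (2024). We reuse it in Lemma A.1.

**Approximating Products.** Lin et al. (2017) show that one hidden layer needs $2^k$ smooth neurons to match the Taylor expansion of a product of $k$ inputs. Their neurons act on linear forms in the inputs. Theorem 3.2 is an analogue for sinusoids that allows an arbitrary encoding of each input. The rate $\sqrt{k\log(1/\varepsilon)}$ is familiar as the approximate degree of AND (Nisan & Szegedy, 1994; Buhrman et al., 1999). Degree bounds do not directly constrain rotations, because a single rotation computes parity. Our Blaschke construction is related to the representation of contractions by combinations of unitaries, as in Sz.-Nagy's dilation theorem and An et al. (2023).

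**Exponential Sums and Rank.** The logarithmic construction refines random Fourier features (Rahimi & Recht, 2007). It uses the power-sum estimates of Erdős & Rényi (1957) and Andersson (2007), the latter based on a theorem of Katz (1989). Extrapolation of exponential sums in one variable goes back to Turán (1984); see Zhang (2026) for recent optimal bounds. Lemma A.5 concerns many variables, each observed at only two points. The use of entrywise powers in rank bounds comes from Alon (2009), and Milo (2026) proves a triangular analogue of Alon's theorem. Lemma A.6 is a bound of this type, and we claim no novelty for it. We prove it in a form that allows exponentially large entries below the diagonal.

## 5 CONCLUSION

We have replaced the approximation theorem for RFM by a deterministic result for arbitrary bounded embeddings, with the optimal order of width in three accuracy regimes and the exact width at zero error. A factor of at most $O(\sqrt{\log k})$ remains between the regimes, and we do not determine the width for $0<\varepsilon<2^{-k}$. The lower bound at zero error uses very large vocabularies. All our lower bounds concern one layer with a linear readout. It remains open how much is saved by stacking layers or adding the amplification network, and whether training finds these representations.

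## REFERENCES

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.
- D. An, J.-P. Liu, L. Lin. Linear combination of Hamiltonian simulation for nonunitary dynamics with optimal state preparation cost. *Phys. Rev. Lett.* 131, 2023.
- J. Andersson. On some power sum problems of Montgomery and Turán. arXiv:0706.4131, 2007.
- H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- W. Cheng, Y. Shen, L. Huang. Adaptive factorization network: learning adaptive-order feature interactions. *AAAI*, 2020.
- P. Erdős, A. Rényi. A probabilistic approach to problems of Diophantine approximation. *Illinois J. Math.* 1, 1957.
- J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.
- N. M. Katz. An estimate for character sums. *J. Amer. Math. Soc.* 2, 1989.
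- H. W. Lin, M. Tegmark, D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168, 2017.
- A. Mazzetto et al. tensorFM: low-rank approximations of cross-order feature interactions. arXiv:2602.15229, 2026.
- T. Milo. Perturbed triangular matrices have high rank: proof and applications. arXiv:2612.14876, 2026.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- S. Rendle. Factorization machines. *ICDM*, 2010.
- Z. Tian et al. EulerNet: adaptive feature interaction learning via Euler's formula for CTR prediction. *SIGIR*, 2023.
- Z. Tian et al. Rotative factorization machines. 2024. Theorem numbers refer to the manuscript version.
- P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.
- M. Ustaomeroglu, G. Qu. A theoretical study of (hyper) self-attention through the lens of interactions. *ICML*, 2025.
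- R. Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501, 2026.

# A THEORETICAL ANALYSIS

## A.1 REDUCTION TO EXPONENTIAL SUMS

**Lemma A.1.** *(a) The output coordinates of width-$W$ RFMs are exactly the functions*

$$\mathrm{Re}\sum_{r=1}^W c_r\prod_{l\ne j}z_{r,l}(x_j,x_l),\qquad c_r\in\mathbb C,\quad z_{r,l}:X_j\times X_l\to\mathbb T.\tag{6}$$

*(b) If there is a $(k,\varepsilon/2)$-scheme of size $W$, then every pattern of order at most $k$ is approximated with error at most $\varepsilon$ by a single-head RFM of width $W$.*

*Proof.* We first show that one head can have any prescribed logits $Z_l(x_j,x_l)$. Choose $\beta>\max|Z_l|$. Define vectors indexed by $a\in X_j$:

$$q_a(x_j)=\tfrac\pi2\,\mathbf 1[x_j=a],\qquad p_{l,a}(x_l)=\arcsin\big(Z_l(a,x_l)/\beta\big).$$

Take $\boldsymbol\theta_j^Q=(q,q)$, $\boldsymbol\theta_l^K=(p_l,-p_l)$ and $\boldsymbol w=\frac\beta2(\mathbf 1,-\mathbf 1)$. The logit is then $\beta\sum_a\sin q_a\sin p_{l,a}=Z_l(x_j,x_l)$.

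(a) We have $\cos\theta+\sin\theta=\sqrt2\,\mathrm{Re}\,e^{i(\theta-\pi/4)}$. Thus Eq. 3 has the form of Eq. 6, once the factor with $l=j$ is absorbed into another factor.

Conversely, give each rotation its own head and set all values to $4\pi$. Attention weights in $[1/4,3/4)$ then produce every angle modulo $2\pi$. Choose them so that field $l\ne j$ contributes $\arg z_{r,l}(x_j,x_l)$ and field $j$ contributes $\arg c_r+\pi/4$. Put $u_r=|c_r|/\sqrt2$.

(b) Use the logit $T(2\alpha_{j,l}-1)$ for $l\ne j$ and the logit $T$ for $l=j$. For a given output coordinate, let $y_l$ be that coordinate of $\boldsymbol e_l$. Set

$$\theta^V_{r,l}=\arg z_r(y_l)\quad(l\ne j),\qquad \theta^V_{r,j}=\alpha_{j,j}\arg z_r(y_j)+\arg c_r+\frac\pi4,\qquad u_r=\frac{|c_r|}{\sqrt2}.$$

As $T\to\infty$, the output tends to $\mathrm{Re}\sum_r c_r\prod_{l:\alpha_{j,l}=1}z_r(y_l)$. Pad the active factors with ones to obtain $k$ factors. Since $z_r(1)=1$, Eq. 4 shows that the limit is within $\varepsilon/2$ of the target. There are finitely many inputs and coordinates, so a finite $T$ suffices. $\square$

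## A.2 TWO CONSTRUCTIONS

**Lemma A.2.** *Let $0<\varepsilon\le1/3$ and $\lambda=\ln(2/\varepsilon)$. There is a $(k,\varepsilon)$-scheme of size $W=\lceil15\lambda+18\sqrt{k\lambda}\,\rceil$.*

*Proof.* For $y\in[0,1]^k$, put $a_l=a(y_l)=(1-y_l)/(1+y_l)\in[0,1]$ and

$$B(v)=\prod_{l=1}^k\frac{v-a_l}{v+a_l},\qquad h(v)=\frac{2e^{\lambda(v-1)}}{v^2-1},\qquad \rho=4\max\{1,\sqrt{k/\lambda}\}.$$

A factor with $a_l=0$ is identically one. Hence $B$ has no pole in the closed right half-plane, has modulus one on the imaginary axis, and satisfies $B(1)=\prod_l y_l$.

Integrate $Bh$ around the right half of the disc $|v|\le\rho$. The only pole inside is at $1$, with residue $B(1)$. On the diameter we have $|B(is)h(is)|=2e^{-\lambda}/(1+s^2)$. Writing $\Gamma$ for the semicircle, we obtain

$$\Big|B(1)-\frac1{2\pi i}\int_\Gamma B(v)h(v)\,dv\Big|\le e^{-\lambda}.\tag{7}$$

The function $G(\zeta)=B(\rho/\zeta)=\prod_l(\rho-a_l\zeta)/(\rho+a_l\zeta)$ is holomorphic on $|\zeta|\le2$. There it satisfies

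$$|G(\zeta)|\le\Big(1+\frac4{\rho-2}\Big)^k\le e^{8k/\rho}.$$

Let $P$ be the polynomial of degree less than $W$ that interpolates $G$ at the points $\zeta_r=ir/(4W)$, $1\le r\le W$. Hermite's remainder formula gives, for $|\zeta|=1$,

$$|G(\zeta)-P(\zeta)|=\Big|\frac1{2\pi i}\oint_{|t|=2}\frac{G(t)}{t-\zeta}\prod_{r=1}^W\frac{\zeta-\zeta_r}{t-\zeta_r}\,dt\Big|\le2e^{8k/\rho}(5/7)^W.$$

Replacing $B(v)$ by $P(\rho/v)$ in Eq. 7 therefore changes the integral term by at most

$$\frac{2\rho}{\rho^2-1}\,e^{\lambda\rho+8k/\rho}(5/7)^W\le e^{4\lambda+6\sqrt{k\lambda}-W/3}\le e^{-\lambda}.$$

By Lagrange's formula, the new integral term equals $\sum_r c_rG(\zeta_r)$, with coefficients $c_r$ independent of $y$. Moreover $G(\zeta_r)=\prod_l z_r(y_l)$, where

$$z_r(y)=\frac{\rho-a(y)\zeta_r}{\rho+a(y)\zeta_r}.$$

This has modulus one because $\zeta_r$ is imaginary, and $z_r(1)=1$. The total error is at most $2e^{-\lambda}=\varepsilon$. $\square$

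The second construction uses two published power-sum estimates.

- **Erdős & Rényi (1957).** For all positive integers $q,N$, there are $\zeta_1,\dots,\zeta_q\in\mathbb T$ with $|\sum_r\zeta_r^n|\le\sqrt{6q\ln(N+1)}$ for $1\le n\le N$.
- **Andersson (2007, Lemma 1).** For every prime power $q$ and integer $h\ge2$, there are $\zeta_1,\dots,\zeta_q\in\mathbb T$ with $|\sum_r\zeta_r^n|\le(h-1)\sqrt q$ for $1\le n\le q^h-2$.

**Lemma A.3.** *For $N\ge2$ and $0<\eta\le1/2$, there is a multiset $\Xi\subset[0,1)$ on which the average of $e^{2\pi in\xi}$ has modulus at most $\eta$ for all integers $0<|n|\le N$, and*

$$|\Xi|\le C\eta^{-2}\min\Big\{\ln N,\ \Big(1+\frac{\ln N}{\ln(1/\eta)}\Big)^2\Big\}.$$

*Proof.* In the first estimate, take $q=\lceil6\eta^{-2}\ln(N+1)\rceil$. In the second, take $h=1+\lceil\ln(N+2)/\ln(1/\eta)\rceil$ and a power of two $q\in[h^2/\eta^2,\,2h^2/\eta^2]$, so that $q^h\ge N+2$. Use the smaller of the two sets. Negative $n$ follow by conjugation. $\square$

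**Lemma A.4.** *For $0<\varepsilon\le1/3$, there is a $(k,\varepsilon)$-scheme of size at most $C\varepsilon^{-2}\kappa\min\{\kappa,L\}$.*

*Proof.* Put $\lambda=\ln(2/\varepsilon)$ and $t(y)=\min\{\ln(1/y),\lambda\}$, with $t(0)=\lambda$. For $y\in[0,1]^k$, the numbers $\prod_l y_l$ and $\exp(-\sum_l t(y_l))$ either coincide or both lie in $[0,\varepsilon/2]$. It thus suffices to approximate $e^{-t}$ on $[0,k\lambda]$ within $\varepsilon/2$ by a sum $\sum_r c_re^{2\pi i\omega_rt}$ with real frequencies. We can then take $z_r(y)=e^{2\pi i\omega_rt(y)}$.

Fix a Schwartz function $g$ equal to $e^{-t}$ for $t\ge0$. Fix a smooth function $\psi$ supported in $(-1,1)$ with $\sum_{s\in\mathbb Z}\psi(\omega-s)=1$. Write $\langle s\rangle=1+|s|$ and

$$\phi_s(\omega)=\hat g(\omega)\psi(\omega-s),\qquad g_s(t)=\int\phi_s(\omega)e^{2\pi i\omega t}\,d\omega.$$

Then $g=\sum_s g_s$. Since $\hat g$ is Schwartz, two integrations by parts give

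$$|g_s(t)|\le C\langle s\rangle^{-3}(1+|t|)^{-2}.\tag{8}$$

Poisson summation gives, for every real $\xi$,

$$\sum_{p\in\mathbb Z}\phi_s(\xi+p)e^{2\pi i(\xi+p)t}=\sum_{n\in\mathbb Z}g_s(t-n)e^{2\pi in\xi}.\tag{9}$$

The left side has at most two nonzero terms.

Let $\delta=c_0\varepsilon$ for a small absolute constant $c_0\le1/2$, and let $N=\lceil k\lambda+1/\delta\rceil$. By Eq. 8, discarding all $g_s$ with $\langle s\rangle>\delta^{-1/2}$ costs at most $C\delta$.

For each remaining $s$, take $\Xi_s$ from Lemma A.3 with $\eta_s=\delta\langle s\rangle\le\sqrt\delta$, and average Eq. 9 over $\xi\in\Xi_s$. The term $n=0$ is $g_s(t)$. For $0\le t\le k\lambda$, the terms with $0<|n|\le N$ contribute at most $C\langle s\rangle^{-3}\eta_s$. Those with $|n|>N$ contribute at most $C\langle s\rangle^{-3}\delta$. Summing over $s$, the total error is at most $C\delta$, which is at most $\varepsilon/2$ when $c_0$ is small enough.

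We have used at most $2\sum_s|\Xi_s|$ frequencies. The size bound follows from $\ln N\le C\kappa L$, $\ln(1/\eta_s)\ge L/2$ and $\sum_s\eta_s^{-2}\le C\varepsilon^{-2}$. $\square$

## A.3 EXTRAPOLATION AND RANK

Given vectors $z_1,\dots,z_k\in\mathbb T^D$ and $S\subseteq[k]$, let $z_S$ be the coordinatewise product of the $z_l$ with $l\in S$. In particular, $z_\emptyset=\mathbf 1$. We write $v(i)$ for the $i$-th coordinate of $v$.

**Lemma A.5.** *Let $1\le D\le k/2$. Let $F$ be a linear functional on $\mathbb C^D$ with $|F(z_S)|\le1$ for all $S\subseteq[k]$. Then there is $A\subseteq[k]$ with $|A|\ge k/2$ such that*

$$|F(\bar z_S)|\le e^{5D}\qquad\text{for all }S\subseteq A.$$

*Proof.* Put $s=\lfloor k/(2D)\rfloor\ge k/(4D)$. Call a set of at most $s$ indices a *block*. We construct vectors $b_1,\dots,b_D$ and sets $[k]=A_1\supseteq\dots\supseteq A_D$ so that, at each stage $t$, the following hold.

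(i) We have $|A_t|\ge k-(t-1)s$, and the first $t-1$ coordinates of $b_t$ vanish.

(ii) The vector $b_t$ is a linear combination of vectors $z_S$ with $S\cap A_t=\emptyset$. The absolute values of the coefficients sum to at most $3^{t-1}$.

(iii) For every block $J\subseteq A_t$ and every $i\le t$,

$$z_J\odot b_i=z_J(i)\,b_i+\sum_{i<p\le t}\gamma_p(J,i)\,b_p+v_t(J,i),\tag{10}$$

where $|\gamma_p(J,i)|\le1$ and the first $t$ coordinates of $v_t(J,i)$ vanish.

At stage 1, take $b_1=\mathbf 1$ and $v_1(J,1)=z_J-z_J(1)\mathbf 1$.

Given stage $t<D$, choose a pair $(J^*,i^*)$ in (iii) for which coordinate $t+1$ of $v_t(J,i)$ has the largest modulus. Put

$$b_{t+1}=v_t(J^*,i^*),\qquad A_{t+1}=A_t\setminus J^*.$$

Property (i) is immediate. Every set $S$ used in $b_{i^*}$ is disjoint from $J^*$, so $z_{J^*}\odot z_S=z_{J^*\cup S}$. Solving Eq. 10 for $b_{t+1}$ therefore gives (ii), with coefficient sum at most $3^{t-1}+\sum_{p\le t}3^{p-1}\le3^t$.

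For (iii) with $i\le t$, let $\gamma_{t+1}(J,i)$ be coordinate $t+1$ of $v_t(J,i)$ divided by $b_{t+1}(t+1)$. It has modulus at most one by maximality. If the denominator is zero, then so is the numerator, and we set $\gamma_{t+1}(J,i)=0$. Subtracting $\gamma_{t+1}(J,i)\,b_{t+1}$ from $v_t(J,i)$ gives the new remainder. For $i=t+1$, the remainder is $(z_J-z_J(t+1)\mathbf 1)\odot b_{t+1}$, whose first $t+1$ coordinates vanish. This completes the construction.

Let $A=A_D$, so that $|A|\ge k/2$. Let $B$ be the matrix with columns $b_1,\dots,b_D$; it need not be invertible. At stage $D$ all remainders are zero. Thus, for every block $J\subseteq A$,

$$\mathrm{diag}(z_J)\,B=BM_J,$$

where $M_J$ is lower triangular, with diagonal in $\mathbb T$ and all other entries of modulus at most one. It follows that $\mathrm{diag}(\bar z_J)\,B=BM_J^{-1}$.

Use the norm $\|y\|_*=\sum_i4^{1-i}|y(i)|$. The diagonal part of $M_J$ is an isometry. Its strictly lower part has operator norm at most $\sum_{p\ge1}4^{-p}=1/3$. Hence $\|M_J^{-1}\|_*\le3/2$.

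Every $S\subseteq A$ is a disjoint union of at most $4D$ blocks, and $\mathbf 1$ is the first column of $B$. Therefore $\bar z_S=By$ for some $y$ with $\|y\|_*\le(3/2)^{4D}$. By (ii) we have $|F(b_i)|\le3^{i-1}$, and so

$$|F(\bar z_S)|\le\sum_i3^{i-1}|y(i)|\le12^{D}(3/2)^{4D}\le e^{5D}.\qquad\square$$

**Lemma A.6.** *Let $M$ be a complex $n\times n$ matrix with unit diagonal and rank at most $r$, where $r\le n/2$ is an integer. Suppose $|M_{ab}|\le\eta$ for $b>a$ and $|M_{ab}|\le H$ for $b<a$, where $\eta>0$ and $H\ge1$. Then, for every $\tau\ge\eta^2$,*

$$\frac n4\ln\frac{\tau}{\eta^2}\le r\big(\ln(nH)+\tau n\big).$$

*Proof.* The matrix with entries $e^{\tau(a-b)}M_{ab}$ has the same rank as $M$. Write it as $T+E$, with $T$ lower triangular and $E$ strictly upper triangular. Then

$$\det T=1,\qquad \|T\|_2\le nHe^{\tau n},\qquad \|E\|_F^2\le n\eta^2\sum_{p\ge1}e^{-2\tau p}\le\frac{n\eta^2}{2\tau}.$$

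Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $T$. The Eckart–Young theorem gives $\sum_{i>r}\sigma_i^2\le\|E\|_F^2$. By the arithmetic–geometric mean inequality and $n-r\ge n/2$,

$$1=\prod_i\sigma_i\le(nHe^{\tau n})^r\Big(\frac{\eta^2}\tau\Big)^{(n-r)/2}\le(nHe^{\tau n})^r\Big(\frac{\eta^2}\tau\Big)^{n/4}.$$

Taking logarithms proves the claim. $\square$

## A.4 PROOF OF THEOREM 3.1

**Upper Bound.** Apply Lemmas A.2 and A.4 with $\varepsilon/2$, and then Lemma A.1(b). Since $L\le k$, the scheme of Lemma A.2 has size $O(\sqrt{kL})$.

**Lower Bound.** We prove this in the larger range $k\ge1$ and $4^{-k}\le\varepsilon\le1/3$, where $\Lambda\le5L\le7k$.

Take $d=1$ and $m=k+1$. The query field has one feature, with embedding $-1$. Every other field has two features, with embeddings $0$ and $1$. Let $f(e,e')=\mathbf 1[e'\ge0]$. The pattern is then the product of $k$ bits.

Suppose a model of width $W$ has error at most $\varepsilon$. Put $D=2W$, and write each real part in Eq. 6 as a sum of two conjugate terms. Let $S$ be the set of zero bits. After dividing by the output at $S=\emptyset$, the output has the form $F(z_S)$ for a linear functional $F$ and vectors $z_l\in\mathbb T^D$. It satisfies

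$$F(\mathbf 1)=1,\qquad |F(z_S)|\le\eta:=\frac\varepsilon{1-\varepsilon}\quad(S\ne\emptyset).$$

Note that $\varepsilon\le\eta\le3\varepsilon/2\le1/2$. If $D>k/4$, then $D\ge c\sqrt{k\Lambda}$ and we are done. Assume $D\le k/4$.

Take $A$ from Lemma A.5 and put $n=\lceil k/2\rceil$. For $1\le a\le n$, let $S_a$ consist of the first $a$ elements of $A$. Define

$$M_{ab}=F(\bar z_{S_a}\odot z_{S_b}).$$

This matrix has rank at most $D$ and unit diagonal. Above the diagonal its entries are $F(z_{S_b\setminus S_a})$, of modulus at most $\eta$. Below the diagonal they are $F(\bar z_{S_a\setminus S_b})$, of modulus at most $e^{5D}$.

By the multinomial theorem, the $t$-th entrywise power of $M$ has rank at most $r_t=\binom{D+t-1}{t}$. For every integer $t\ge1$ we have

$$r_t\Big(\eta^{2t}+\frac{Dt+\ln k}{k}\Big)\ge\frac1{40}.\tag{11}$$

Indeed, this is immediate if $r_t>n/2$. Otherwise it follows from Lemma A.6 applied to that power, with bounds $\eta^t$ and $e^{5Dt}$ and with $\tau=e\eta^{2t}$.

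*Step 1.* Take $t=1$ in Eq. 11. Since $\ln k\le\sqrt k$, we get

$$D\ge c\min\{\eta^{-2},\sqrt k\}.\tag{12}$$

*Step 2.* We strengthen this to

$$D\ge c\min\{\kappa\eta^{-2},\sqrt k\}.\tag{13}$$

We may assume $D\le\sqrt k$. Put $t=\lfloor\ln k/(8\ln(1/\eta))\rfloor$, so that $\kappa\le8t+9$. If $t<16$, then Eq. 12 suffices.

Suppose $t\ge16$. Since $t\le\ln k$ and $\eta^{2t}\ge k^{-1/4}$,

$$\frac{Dt+\ln k}k\le\frac{2\ln k}{\sqrt k}\le3k^{-1/4}\le3\eta^{2t}.$$

Eq. 11 now gives $r_t\ge\eta^{-2t}/160$. The number $r_t$ is the coefficient of $y^t$ in $(1-y)^{-D}$. Taking $y=2\eta^2\le1/2$, we obtain

$$\frac{2^t}{160}\le r_t(2\eta^2)^t\le(1-2\eta^2)^{-D}\le e^{4\eta^2D}.$$

Thus $4\eta^2D\ge t\ln2-\ln160\ge t/3$, which proves Eq. 13.

*Step 3.* If $k\varepsilon^4\ge1/100$, then $\Lambda\le\ln102$, and Eq. 13 is the required bound. Otherwise,

$$k\eta^4\le\tfrac{81}{16}k\varepsilon^4\le(k\varepsilon^4)^{1/2}<1,$$

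so Eq. 12 gives $D\ge c\sqrt k$. Apply Lemma A.6 to $M$ with $r=D$ and $\tau=k^{-1/2}\ge\eta^2$. This yields

$$\frac k{32}\ln\frac1{k\varepsilon^4}\le\frac k{16}\ln\frac1{k\eta^4}\le D\big(\ln k+5D+\sqrt k\big)\le CD^2.$$

Hence $D\ge c\sqrt{k\Lambda}$, and Eq. 5 is proved.

**The Three Regimes.** Case 1 follows from $\kappa=\Theta_\varepsilon(\log k)$. In case 2 we have $\kappa\le1+1/\gamma$ and $\varepsilon^{-2}\le\sqrt k$. In case 3 we have $\Lambda\ge(4-1/\gamma)L$ and $k\Lambda\le2\varepsilon^{-4}$. Substituting these into Eq. 5 gives the stated orders.

For $\varepsilon\le k^{-1/2}$, case 3 shows that the ratio of the two sides of Eq. 5 is bounded. For larger $\varepsilon$ we have $L\le\ln k$. Then both $\sqrt{L/\Lambda}$ and $\min\{\kappa,L\}\le\sqrt{\kappa L}$ are $O(\sqrt{\log k})$, which bounds the ratio. $\square$

**Reading from All Fields.** Suppose the $W$ rotations may have different query fields. If $W>k/2$, the lower bound is immediate. Otherwise, fix to $1$ every bit whose field serves as a query, and fix further bits to $1$ until $\lceil k/2\rceil$ remain. On the remaining bits the output has the form of Eq. 6. Since $2^{-k}\ge4^{-\lceil k/2\rceil}$, the proof above applies and gives the same bound with a smaller constant.

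**Size of the Weights.** The readout weights in Lemma A.2 can be large. At small width and high accuracy, this is unavoidable. For the pattern above, let $\varepsilon\le1/k$ and $W\le k/8$. Every entry of $M$ has modulus at most $3\|u\|_1$. Lemma A.6 with $\tau=1/k$ gives $kL/16\le2W\ln(3ek\|u\|_1)$, and therefore

$$\|u\|_1\ge\frac1{9k}\exp\Big(\frac{kL}{32W}\Big).$$

## A.5 PROOF OF THEOREM 3.2

We use Bézout's inequality (Heintz, 1983): a complex affine algebraic set defined by equations of positive degrees $d_1,\dots,d_s$ has at most $d_1\cdots d_s$ irreducible components.

**Lemma A.7.** *Let $Y\subset\mathbb R$ have more than $2^D$ elements, and let $z:Y\to\mathbb T^D$ be any map. The complex span $V$ of $\{(y,z(y)):y\in Y\}$ contains vectors $(1,p^+)$ and $(1,p^-)$ such that $p^+$ and $p^-$ have disjoint supports.*

*Proof.* Let $\overline V$ be the conjugate subspace, and define

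$$Z=\{(y,p,q)\in\mathbb C^{1+2D}:\ (y,p)\in V,\ (y,q)\in\overline V,\ p_rq_r=1\text{ for all }r\}.$$

This set is defined by linear equations and $D$ quadrics, so it has at most $2^D$ irreducible components. It contains $(y,z(y),\overline{z(y)})$ for every $y\in Y$. The first coordinate is therefore nonconstant on some component, and hence on some irreducible curve in $Z$.

On the smooth projective model of this curve, the function $y$ has a pole, say of order $\nu\ge1$. Expand all coordinates in a local parameter $t$ at that point. Let $(y^*,p^*,q^*)$ be their coefficients of $t^{-\nu}$, so that $y^*\ne0$.

Linear equations hold coefficientwise. Thus $(y^*,p^*)\in V$ and $(\overline{y^*},\overline{q^*})\in V$. Since $p_rq_r=1$, the functions $p_r$ and $q_r$ cannot both have a pole at this point, so $p^*_rq^*_r=0$. Take $p^+=p^*/y^*$ and $p^-=\overline{q^*/y^*}$. $\square$

**Upper Bound.** Put $k=m-1$, and number the fields other than $j$ from $1$ to $k$. Absorb the factor of the query field into another factor. Each target coordinate then has the form $\prod_{l=1}^k\cos\vartheta_l(x_j,x_l)$. We have

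$$\prod_{l=1}^k\cos\vartheta_l=2^{1-k}\sum_{s\in\{\pm1\}^k,\ s_1=1}\mathrm{Re}\prod_{l=1}^ke^{is_l\vartheta_l}.$$

By Lemma A.1(a), this is an RFM output of width $2^{k-1}=2^{m-2}$.

**Lower Bound.** Use the pattern of Appendix A.4, but give each of the $k$ non-query fields a set $Y\subset[0,1]$ of $2^{2^k}$ distinct embeddings. Suppose there is an exact model with $D=2W<2^k$. By Lemma A.1(a),

$$\prod_{l=1}^k y_l=\sum_{r=1}^Dc_r\prod_{l=1}^k z_{r,l}(y_l)\quad\text{on }Y^k,\qquad |z_{r,l}|=1.$$

Both sides are multilinear in the $k$ vectors $(y_l,z_{1,l}(y_l),\dots,z_{D,l}(y_l))$. The identity therefore extends to their spans. Substitute the vectors $(1,p^{l,\pm})$ that Lemma A.7 provides for field $l$. This gives

$$1=\sum_{r=1}^Dc_r\prod_{l=1}^kp_r^{\,l,s_l}\qquad\text{for every }s\in\{+,-\}^k.$$

For each $s$, some index $r(s)$ lies in the support of $p^{l,s_l}$ for all $l$. The supports of $p^{l,+}$ and $p^{l,-}$ are disjoint, so $s\mapsto r(s)$ is injective. Thus $D\ge2^k$, a contradiction. $\square$

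## A.6 PROOF OF PROPOSITION 3.3

Fix an output coordinate, write $\theta_l$ for that coordinate of $\boldsymbol\theta_l$, and put $t=-\sum_l\alpha_{j,l}\ln\cos\theta_l$. The target is $e^{-t}$. Since $-\ln\cos\theta\le\theta^2$ for $|\theta|\le1$, we have $0\le t\le k\max_l\theta_l^2$.

By Lemma A.1(a), one rotation produces $\mathrm{Re}\big((1+i)e^{it}\big)=\cos t-\sin t$. The function $e^{-t}-\cos t+\sin t$ and its derivative vanish at $0$. For $t\ge0$, its second derivative has modulus at most $1+\sqrt2$. The error is therefore at most $2t^2\le2k^2\max_l\theta_l^4$. $\square$
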